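# Consistent Mutual Information Estimation from One Upper Riemann Sum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependency discovery on mixed-type data usually begins by placing the continuous variables in bins. Mandros, Kaltenpoth, Boley, and Vreeken justify this step by showing that, for Riemann integrable densities, quantized mutual information converges to the true value and can be estimated consistently. We give a shorter and more elementary proof. For finite discrete domains, the information lost on a grid is at most the upper Riemann sum of the joint density minus one. This bound uses only $\log t\le t-1$, and it tends to zero by the definition of the Riemann integral. The same computation gives convergence for countably infinite domains, with no domination assumption. We also make precise the sample size condition under which consistency follows.

**CCS CONCEPTS:** Mathematics of computing → Information theory.

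**KEYWORDS:** mutual information, quantization, consistency, mixed data

## 1 INTRODUCTION

Data tables often combine categories, counts, and real-valued measurements. **Mutual information** can score dependencies between all of these, but many estimators and search algorithms accept only discrete input. Practitioners therefore quantize first, and need to know that the resulting score approaches the right value.

Formally, let $\mathcal X$ and $\mathcal Y$ be sets of discrete and continuous random variables. Let $I$ be their mutual information, and let $I_k$ be its value after each continuous variable is cut into $k$ bins. The main result of Mandros et al. [5, Thms. 3.2 and 3.3] has two parts: $I_k\to I$ as the bins shrink, and discrete estimators converge to $I$ if the grid grows within their sample complexity.

The difficulty lies in the first part. Existing proofs either pass to the limit in three separate entropies, or rely on general results such as the lower semicontinuity of mutual information. Both can be avoided. The logarithmic error of quantization splits into one joint term and two marginal terms. The marginal terms have nonpositive mean, so they need no limit argument, and the joint term is bounded by an **upper Riemann sum** $U_k$ of the density. For finite discrete domains this gives

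$$0\;\le\; I-I_k\;\le\; U_k-1 ,$$

and Riemann integrability says that $U_k\to1$.

We make three contributions. First, we prove this inequality in a form that also applies to infinite domains, and read off the convergence theorem. Second, we derive the consistency theorem (both in Sec. 3). Third, we examine the hypotheses of the latter: the sample budget must count joint cells, and the original clause for infinite domains admits no continuous variable. The Appendix gives a counterexample for the first point and a replacement for the second. The main proof does not use the Appendix. Notation is in Sec. 2, and Sec. 4, 5, and 6 contain related work, discussion, and conclusions.

## 2 PRELIMINARIES

Let $\mathcal X=\{\mathcal D,\mathcal C\}$ and $\mathcal Y=\{\mathcal D',\mathcal C'\}$. Here $\mathcal D,\mathcal D'$ are discrete with countable domains $V(\mathcal D),V(\mathcal D')$, and $\mathcal C,\mathcal C'$ contain $m$ continuous variables in total. Integrals and volumes $|\cdot|$ use counting measure on the discrete coordinates and Lebesgue measure on the continuous ones. Logarithms are natural.

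The joint law $p$ has density $f=p(\mathbf d,\mathbf d')f(\mathbf c,\mathbf c'\mid\mathbf d,\mathbf d')$. We write $u,v$ for the marginal densities of $\mathcal X,\mathcal Y$, and $q$ for the law with density $uv$. Expectations are under $p$, and $\mathbb E[\,\cdot\,;T]$ denotes the expectation restricted to a set $T$. For nonnegative $h$, cancelling the density gives

$$\mathbb E[h/f]=\int_{f>0}h\;\le\int h , \tag{1}$$

and the same holds for $u$ and $v$ on their own spaces.

The **mutual information** is $I=\mathbb E\log r$, where $r=f/(uv)$. The negative part of $\log r$ is at most $uv/f$, which is integrable by (1). Hence $I$ is always defined, possibly as $+\infty$. Expanding the logarithm shows that $I$ equals $H(\mathcal X)+H(\mathcal Y)-H(\mathcal X,\mathcal Y)$, the definition in [5], whenever that expression is defined.

A **quantization strategy** cuts the domain of each continuous variable into $k$ intervals, for every $k$. It is **converging** if the largest interval length tends to zero, which forces these domains to be bounded. The partitions need not be nested, and we ignore intervals of length zero. We write $\mathcal X_k=\{\mathcal D,\mathcal C_k\}$ and $\mathcal Y_k=\{\mathcal D',\mathcal C'_k\}$ for the quantized variables.

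A **slice** is a set on which $(\mathcal D,\mathcal D')$ takes a given value, and a **cell** is a set on which $(\mathcal X_k,\mathcal Y_k)$ takes a given value. Each slice thus consists of at most $k^m$ cells, and each cell is a product $R=A\times B$ with $q(R)=p(A)p(B)$. On $R$ we define the **histogram densities**

$$f_k=\frac{p(R)}{|A||B|},\qquad u_k=\frac{p(A)}{|A|},\qquad v_k=\frac{p(B)}{|B|},$$

each of which integrates to one. We also set $r_k=f_k/(u_kv_k)=p(R)/q(R)$, with $r_k=0$ if $p(R)=0$. The quantized mutual information is then

$$I_k=I(\mathcal X_k;\mathcal Y_k)=\sum_R p(R)\log\frac{p(R)}{q(R)}=\mathbb E\log r_k .$$

All these densities and ratios are positive and finite with probability one.

Lastly, for a finite union of slices $T$, the **upper Riemann sum** is

$$U_k(T)=\sum_{R\subseteq T}|R|\,\sup_R f .$$

Riemann integrability means that Riemann sums approach the integral as the mesh shrinks, whichever evaluation points are chosen. The upper sum is the supremum over these choices. So if the conditional densities are Riemann integrable and the strategies are converging, then

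$$U_k(T)\to\int_T f=p(T). \tag{2}$$

## 3 CONSISTENCY OF QUANTIZED MUTUAL INFORMATION

We first bound the information lost on a single grid. We then let the grid shrink, and finally replace the population by a sample.

**Lemma 3.1.** *For every $k$ and every finite union of slices $T$,*

$$\mathbb E[\log r;T]-\big(U_k(T)-p(T)\big)-p(T^c)-q(T^c)\;\le\; I_k\;\le\; I ,$$

*provided $U_k(T)<\infty$. In particular, for finite $V(\mathcal D),V(\mathcal D')$ we can take $T$ to be the whole space and, writing $U_k=U_k(T)$, obtain*

$$0\le I-I_k\le U_k-1. \tag{3}$$

*Proof.* We use $\log t\le t-1$ throughout. For the upper bound, $\log r_k\le\log r+r_k/r-1$, and (1) gives

$$\mathbb E[r_k/r]\le\int r_k\,uv=\sum_R p(R)=1 .$$

Hence $I_k\le I$. For the lower bound, we have

$$\log r-\log r_k=\log\frac f{f_k}+\log\frac{u_k}u+\log\frac{v_k}v\;\le\;\frac f{f_k}+\frac{u_k}u+\frac{v_k}v-3 .$$

By (1), the nonnegative ratios $u_k/u$ and $v_k/v$ have mean at most one. On a cell $R$ of positive probability, $f_k=p(R)/|R|$, so $\mathbb E[f/f_k;R]\le|R|\sup_Rf$. Taking expectations over $T$ therefore yields

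$$\mathbb E[\log r;T]-\mathbb E[\log r_k;T]\;\le\; U_k(T)+2-3p(T)\;=\;U_k(T)-p(T)+2p(T^c).$$

Each cell outside $T$ contributes $p(R)\log\frac{p(R)}{q(R)}\ge p(R)-q(R)$ to $I_k$. Thus $I_k\ge\mathbb E[\log r_k;T]+p(T^c)-q(T^c)$, and the claim follows. □

The lower bound depends on the grid only through $U_k(T)$, whose limit is given by (2). This proves Theorem 3.2 of [5].

**Theorem 3.2.** *Let $V(\mathcal D),V(\mathcal D')$ be finite or countably infinite. If every conditional density $f(\mathbf c,\mathbf c'\mid\mathbf d,\mathbf d')$ is Riemann integrable and the strategies are converging, then $I_k\to I$.*

*Proof.* By Lemma 3.1 and (2), every finite union of slices $T$ satisfies

$$\mathbb E[\log r;T]-p(T^c)-q(T^c)\;\le\;\liminf_k I_k\;\le\;\limsup_k I_k\;\le\; I .$$

As $T$ increases to the whole space, the left side tends to $I$ by countable additivity. □

We now turn to $n$ i.i.d. samples. Let $\hat H$ be a **consistent** estimator of discrete entropy, so that $\hat H\to H$ in probability for each fixed distribution. With $k=g(n)$ bins per continuous variable, the estimator of mutual information is

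$$\hat I_n=\hat H(\mathcal X_k)+\hat H(\mathcal Y_k)-\hat H(\mathcal X_k,\mathcal Y_k).$$

The **sample complexity** $S_{\hat H}(K,\epsilon,\delta)$ is the least sample size from which on $\Pr(|\hat H-H|>\epsilon)\le\delta$ for all distributions on at most $K$ values. For finite domains, we say that $g$ is **within budget** if, for all $\epsilon,\delta>0$ and all sufficiently large $n$,

$$S_{\hat H}(K_n,\epsilon,\delta)\le n,\qquad\text{where } K_n=|V(\mathcal D)|\,|V(\mathcal D')|\,g(n)^m. \tag{4}$$

This is the precise form of the condition written $g(n)\le S_{\hat H}^{-1}(n)$ in [5], as the first remark below explains. The next statement is Theorem 3.3 of [5]. As there, we take $H(\mathcal X)+H(\mathcal Y)-H(\mathcal X,\mathcal Y)$ to be defined.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $\hat H$ be consistent and let $g(n)\to\infty$. Then $\hat I_n\to I$ in probability in each of the following cases.*

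*(a) The discrete domains are finite and $g$ is within budget.*

*(b) The discrete domains are countable, and there is a constant $\alpha$ with $\hat H(\mathcal C_k\mid\mathbf d,\mathbf d')+\hat H(\mathcal C'_k\mid\mathbf d,\mathbf d')\le\alpha$ for all $\mathbf d,\mathbf d',k$ and all sample sizes.*

*Proof.* (a) Fix $\epsilon,\delta>0$. Each of the three quantized variables takes at most $K_n$ values. By (4), a union bound, and (3), for large $n$ we have with probability at least $1-3\delta$ that

$$|\hat I_n-I|\le3\epsilon+\big(U_{g(n)}-1\big).$$

The last term tends to zero by (2).

(b) Fix $k$ and a pair $(\mathbf d,\mathbf d')$ of positive probability. The number of samples in its slice tends to infinity almost surely, so consistency gives

$$\alpha\;\ge\; H(\mathcal C_k\mid\mathbf d,\mathbf d')+H(\mathcal C'_k\mid\mathbf d,\mathbf d')\;\ge\; H(\mathcal C_k,\mathcal C'_k\mid\mathbf d,\mathbf d')\;\ge\;-\log\max_R p(R\mid\mathbf d,\mathbf d').$$

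If $m\ge1$, the right side tends to infinity with $k$, because the conditional density is bounded and the cell volumes tend to zero. Hence $m=0$. Then nothing is quantized, and $\hat I_n\to H(\mathcal D)+H(\mathcal D')-H(\mathcal D,\mathcal D')=I$ by consistency. □

We close with **two remarks** on the hypotheses. First, the notation $g(n)\le S^{-1}_{\hat H}(n)$ suppresses both the dimension of the grid and the accuracy parameters. Condition (4) counts joint cells, as the discussion in [5, Sec. 8] also does, and asks for every accuracy. The statement is false if one counts only the bins of a single axis, or fixes a single accuracy (Example A.1). No valid reading is lost: by Theorem 3.2, for finite domains any estimator converges to $I$ exactly when its difference from $I_{g(n)}$ vanishes.

Second, case (b) does not need the $L^1$ convergence of $\hat p$ assumed in [5], but its proof shows that the uniform bound $\alpha$ excludes continuous variables. Proposition A.2 gives a version for the plug-in estimator that allows continuous variables and infinite domains together.

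## 4 RELATED WORK

The theorems above are due to Mandros et al. [5]. Their proof extends the entropy argument of Cover and Thomas [2, Sec. 8.3]. It assumes continuity within cells to apply the mean value theorem, and it takes a limit for each of three entropies after adding a divergent correction. It then shows that the corrections cancel. Infinite domains require a domination hypothesis. Marx et al. [6] follow a similar route for conditional mutual information, with an iterated limit. McAllester and Stratos [7, App. B] give a brief argument for the continuous case, which treats the information integral itself as a Riemann integral and replaces cell probabilities by approximations.

Convergence of quantized information is also classical in much greater generality. It goes back to Gelfand, Yaglom, and Perez, and is developed further by Vajda [12] and Liese et al. [4]. The shortest earlier derivation of Theorem 3.2 that we know combines data processing with the weak lower semicontinuity of mutual information (see [10, Ch. 3]). There the work lies in semicontinuity, which is proved from the Donsker–Varadhan formula and an approximation by bounded continuous functions. One can also show that the joint and marginal histograms converge almost everywhere, along subsequences if necessary, and apply Fatou's lemma. Sec. 3 needs no variational formula, no approximation of functions, and no convergence of histograms.

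The ingredients of Lemma 3.1 have precedents. The bound $I_k\le I$ is the usual data processing argument, and the treatment of the marginal terms is Gibbs' inequality [2, Ch. 2]. Using histogram densities to absorb the cell volumes is standard. The closest quantitative works are those of Pichler et al. [9], who bound the entropy error of a histogram for Lipschitz densities, and Daniels et al. [3], who bound the divergence term relating differential and quantized entropy through the peak heights in each bin. Our contribution is to reduce the whole convergence theorem, including infinite domains, to an upper Riemann sum of the joint density. We have not found this argument in the literature.

## 5 DISCUSSION

The proof is short because it uses Riemann integrability directly. It does not replace the general theory in [4, 10, 12], which also covers laws without such densities. Within the setting of [5], it needs neither continuity within cells nor finite entropies to show $I_k\to I$, and it allows $I=\infty$.

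It also gives a rate. Suppose that the discrete domains are finite, the continuous variables lie in $[0,1]$, and the conditional densities are $L$-Lipschitz in the maximum norm. If all bins have length at most $\eta$, then $\sup_Rf-f\le p(\mathbf d,\mathbf d')L\eta$ on each cell. Integrating and using (3) gives $I-I_k\le L\eta$.

Since (3) holds for all grids at once, it also bounds the population loss of a grid chosen from the data. The sampling error on such grids needs separate tools [11]. Like [5, Thm. 3.3], our Theorem 3.3 concerns grids fixed in advance.

## 6 CONCLUSION

We gave an elementary proof that quantization preserves mutual information in the limit for mixed-type data. A single lemma, based on $\log t\le t-1$, bounds the loss by an upper Riemann sum. Convergence then follows from the definition of the integral, and consistency from a union bound.

## APPENDIX

Here $\hat H$ is the plug-in estimator, that is, the entropy of the empirical distribution $\hat p$.

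### Why the budget has the form (4)

We use the following bound from [1, 8], as stated in [9, Lemma 4]. For any distribution on $K$ values, with probability at least $1-\delta$,

$$|\hat H-H|\le\log\Big(1+\frac{K-1}n\Big)+\sqrt{\frac2n\log\frac2\delta}\;\log n. \tag{5}$$

**Example A.1.** Let $C,C'$ be independent and uniform on $[0,1)$, so that $I=0$. Use $k=g(n)$ equal bins per axis, where $k=o(n)$ and $k^2\ge\gamma n$ for some $\gamma>0$. By (5), both marginal estimates equal $\log k+o_P(1)$. With $\varphi(t)=t\log t-t+1\ge0$, we get

$$\hat I_n=\log k^2-\hat H(C_k,C'_k)+o_P(1)=\frac1{k^2}\sum_R\varphi\big(k^2\hat p(R)\big)+o_P(1).$$

Since $\varphi(0)=1$, the average on the right is at least the fraction of empty cells. This fraction lies in $[0,1]$, and its mean $(1-k^{-2})^n$ has lower limit at least $e^{-1/\gamma}$. Hence $\hat I_n$ does not tend to zero in probability.

Now take $g(n)=n^{2/3}$, rounded up. By (5), it meets the budget for every accuracy if only one axis is counted. Likewise, $g(n)=\sqrt{\gamma n}$, rounded up, meets the joint budget for any fixed $\epsilon>\gamma$. Both choices are inconsistent by the argument above.

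### Infinite domains with continuous variables

The following statement combines Theorem 3.2 with a standard bias and variance argument in the style of [1, 8].

**Proposition A.2.** *In the setting of Theorem 3.2, suppose that $H(\mathcal D,\mathcal D')<\infty$, $g(n)\to\infty$, and $N=g(n)^m=o(n)$. Then the plug-in estimator satisfies $\hat I_n\to I$ in probability.*

*Proof.* By Theorem 3.2, it suffices to show $\hat H(W)-H(W)\to0$ in probability for each of the three quantized variables $W$. Write $W=(G,J)$. The discrete part $G$ has a fixed law of finite entropy, and the bin index $J$ takes at most $N$ values. For samples $W_j=(G_j,J_j)$,

$$\hat H(W)=-\frac1n\sum_j\log p(G_j)-\frac1n\sum_j\log p(J_j\mid G_j)-\Delta,\qquad \Delta=\frac1n\sum_j\log\frac{\hat p(W_j)}{p(W_j)} .$$

The first term tends to $H(G)$ by the law of large numbers. The second has mean $H(J\mid G)$. Its variance is $O(\log^2n/n)$, because $\Pr(-\log p(J\mid G)>\log N+t)\le e^{-t}$ for $t\ge0$.

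The term $\Delta$ is a Kullback–Leibler divergence, and hence nonnegative. From $\mathbb E[\hat p(W_1)\mid W_1]\le p(W_1)+1/n$ we obtain

$$\mathbb E\Big[\frac{\hat p(W_1)}{p(W_1)}\,\Big|\,G_1\Big]\le1+\frac N{n\,p(G_1)} .$$

Jensen's inequality gives $\mathbb E\Delta\le\mathbb E\log\big(1+N/(n\,p(G))\big)$. Once $N\le n$, the integrand is at most $\log(2/p(G))$, which has finite mean. So $\mathbb E\Delta\to0$ by dominated convergence. Since $H(W)=H(G)+H(J\mid G)$, the claim follows. □
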